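\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\bibpunct{(}{)}{;}{a}{}{,}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\spl}{\mathrm{sp}}
\newcommand{\crs}{\mathrm{cr}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\begin{center}
{\large\bf Limiting Minimax Risk and Sharp Consistency Thresholds in Multi-Layer Stochastic Blockmodels with Many Communities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Multi-layer networks often combine sparse layers whose edges are reliable with dense layers whose edges are not. For the multi-layer stochastic blockmodel with $N$ nodes and $K$ communities, Paul and Chen (2015) measured the total information by the sum $\sum_m I^{(m)}$ of the R\'enyi divergences of the layers. They showed that consistent community detection is possible when $N\sum_m I^{(m)}/K$ is of larger order than $\log K$, and impossible when it is bounded. We determine what happens in between, for any number of layers, whenever $K\to\infty$ and $N/K\to\infty$. We obtain the sharp threshold for consistency and, in the homogeneous model, the limit of the minimax risk outside a countable set of signal strengths. Both come from a non-concave variational problem involving the balanced loads of a sparse weighted random graph. When the reliable layers have bounded degree the threshold has a closed form, and the limiting risk can have infinitely many jumps. In this range information does not add across layers: no sum of layer-wise quantities characterizes consistency, and a layer carrying a vanishing share of $\sum_m I^{(m)}$ can move the limiting risk from one to zero.

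\vspace{6mm}
\noindent KEY WORDS: Balanced loads; Community detection; Growing number of communities; Minimax lower bounds; Multi-layer networks; Sharp thresholds.
\end{abstract}

\section{Introduction}

When several relations are recorded on one set of entities, they are rarely of the same quality. One relation may be rare, but almost always join members of the same group. Another may be common, and only slightly more frequent within groups than between them. A basic question for community detection is how such layers combine, and in particular how much of one kind is needed to make up for a shortage of the other.

The standard model for this question is the multi-layer stochastic blockmodel (MLSBM), which goes back to \citet{hll83}; see also \citet{hxa15}. \citet{pc15} studied it with a number of communities $K$ that grows with the number of nodes $N$, and drew attention to networks that mix the two kinds of layers. Extending the single layer theory of \citet{zz16}, they expressed the minimax misclassification rate through $\sum_m I^{(m)}$, where $I^{(m)}$ is the R\'enyi divergence of order $1/2$ between the within and between community edge distributions of layer $m$. Their Theorem 6 gives the exponent of the rate if $N\sum_m I^{(m)}/(K\log K)\to\infty$, and rules out consistency if $N\sum_m I^{(m)}/K=O(1)$. For growing $K$ it leaves open the range
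\begin{equation}\label{window}
1\ll \frac NK\sum_m I^{(m)}=O(\log K).
\end{equation}

Optimal rates have since been obtained for labeled and weighted blockmodels \citep{yp16,xjl20} and for layers with perturbed memberships \citep{clm22}. Thresholds are known for layers of unknown sign \citep{lzz24} and for layers accompanied by covariates \citep{ghl26}. These results are sharp for a fixed number of communities, where the range (\ref{window}) is empty. For one layer and many communities, \citet{bmnn16} and \citet{cmsw25} located the information-theoretic threshold for weak recovery up to constant factors. For a single hidden community, \citet{hwx17} found a sharp threshold in terms of Kullback--Leibler divergence, under a regularity condition on the likelihood ratio. \citet{hl26} obtained recovery thresholds and all-or-nothing transitions for hidden weighted sparse graphs. We know of no earlier sharp threshold, or limiting risk, for many communities observed through layers of both kinds.

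In this paper we show that the right summary of the layers in the range (\ref{window}) is a pair $(\kappa,\nu)$. The number $\kappa$ is the total Kullback--Leibler information in the unreliable layers, and the measure $\nu$ records the degrees of the reliable layers at each level of reliability. For communities of equal size, the best achievable fraction of correctly classified nodes is the maximizer of
\begin{equation}\label{intro}
\Lambda_\nu(x)+\frac{\kappa x^2}{2}-x,\qquad 0\le x\le1,
\end{equation}
provided that $\kappa>0$ and the maximizer is unique. Here $\Lambda_\nu$ is a concave function describing the densest subgraphs of a sparse weighted random graph. For example, if the reliable layers have bounded average degree, and give a node $d$ neighbors in its own community on average, then the threshold for consistency is
\[
\kappa=\max\Big\{2-d,\ \frac{2}{2-e^{-d}}\Big\}.
\]
It follows that the gap in the theorem of Paul and Chen cannot be closed by any condition on $\sum_m I^{(m)}$, or on any other sum over the layers.

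The work closest to ours in method concerns other planted models. Balanced loads were introduced by \citet{h90}, and \citet{as16} found their limiting distribution in unweighted sparse random graphs. Building on \citet{dd23}, \citet{d25} showed that the recoverable fraction in sparse graph matching is the fraction of nodes whose load exceeds a fixed level. \citet{lprz25} described the optimal error for a planted subgraph by a decomposition into densest subgraphs. We take from these papers the idea that loads govern partial recovery, and the comparison of the truth with configurations that agree with it on a subset. In our problem the dense layers make the required load depend on how many other nodes are recovered. This produces the convex term in (\ref{intro}), so that the risk is decided by a global maximum among competing local ones.

Section 2 sets up the model and defines $(\kappa,\nu)$. Section 3 states the main results and solves the bounded degree case. Section 4 draws the consequences for additive criteria and baseline procedures, and Section 5 discusses what remains open. The proofs are collected in the Appendix.

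\section{Multi-layer blockmodels with many communities}

There are $N$ nodes, $K$ communities and $M$ layers. We write
\[
n=N/K,\qquad \ell=\log K,
\]
and assume throughout that $K\to\infty$ and $n\to\infty$ as $N\to\infty$, at arbitrary rates. The number of layers may depend on $N$ in any way. Fix $s\ge1$. For an assignment $z\in\{1,\dots,K\}^N$ let $V_k=\{i:z_i=k\}$ and $N_k=|V_k|$. Let $\mathcal Z$ be the set of assignments with $n/s\le N_k\le sn$ for all $k$, which we assume to be nonempty.

The edges $A_{ij}^{(m)}$, $i<j$, $1\le m\le M$, are independent Bernoulli variables with means $P_{ij}^{(m)}$. Layer $m$ has known parameters $0\le b^{(m)}<a^{(m)}\le N$, which may depend on $N$, and we put $p_m=a^{(m)}/N$ and $q_m=b^{(m)}/N$. The parameter space of \citet{pc15} is
\[
\Theta^{ML}=\big\{(z,P):\ z\in\mathcal Z,\ \ P_{ij}^{(m)}\ge p_m\text{ if }z_i=z_j,\ \ P_{ij}^{(m)}\le q_m\text{ if }z_i\ne z_j\big\}.
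\]
Its homogeneous subspace $\Theta_1^{ML}$ is obtained by making both inequalities equalities. The loss $r(z,\hat z)$ is the fraction of misclassified nodes, minimized over permutations of the labels. The minimax risks are
\[
\Rk_N=\inf_{\hat z}\sup_{\Theta^{ML}}E[r(z,\hat z)],\qquad
\Rk_N^1=\inf_{\hat z}\sup_{\Theta_1^{ML}}E[r(z,\hat z)],
\]
so that $\Rk_N^1\le\Rk_N$. The R\'enyi divergence of layer $m$ is $I^{(m)}=-2\log\{\sqrt{p_mq_m}+\sqrt{(1-p_m)(1-q_m)}\}$.

Specifying one label takes $\ell$ nats, and we measure the evidence carried by an edge in this unit, capped at one. Let $\bar q_m=\max(q_m,p_m/K)$, and let $D_m$ be the Kullback--Leibler divergence $D(\mathrm{Bern}(p_m)\,\|\,\mathrm{Bern}(\bar q_m))$. Define
\begin{equation}\label{defs}
\gamma_m=\frac{\log(p_m/\bar q_m)}{\ell}\in(0,1],\qquad d_m=np_m,\qquad
\nu_N=\sum_m d_m\delta_{\gamma_m},\qquad B_N=\frac n\ell\sum_m D_m,
\end{equation}
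where $\delta_\gamma$ is the unit mass at $\gamma$. Thus $\gamma_m$ is the reliability of an edge of layer $m$, and $d_m$ is the within community degree of that layer.

We say that the sequence of models has \emph{profile} $(\kappa,\nu)$ if $B_N\to B<\infty$, if $\int g\,d\nu_N\to\int g\,d\nu$ for every continuous $g$ on $[0,1]$ that vanishes near $0$, and if
\[
\kappa=B-\int\gamma\,d\nu(\gamma).
\]
Here $\nu$ is a measure on $(0,1]$ that is finite away from $0$. The first lemma shows that assuming a profile loses no generality, and explains the meaning of $\kappa$.

\begin{lem}\label{profile}
Every sequence of models has a subsequence along which either $B_N\to\infty$ or there is a profile. If there is a profile, then $\kappa\ge0$, and for every $\zeta\in(0,1)$ that is not an atom of $\nu$,
\[
\sum_{m:\gamma_m>\zeta}d_m=O(1),\qquad
\frac n\ell\sum_{m:\gamma_m\le\zeta}D_m\ \longrightarrow\ \kappa+\int_{(0,\zeta]}\gamma\,d\nu .
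\]
\end{lem}

For fixed $M$ the profile is read off layer by layer. A layer with $\gamma_m\to0$ adds $\lim nD_m/\ell$ to $\kappa$. A layer with $\gamma_m\to\gamma>0$ and $d_m\to d$ adds $d\delta_\gamma$ to $\nu$.

\section{Minimax risk and sharp thresholds}

\subsection{Preliminaries}

Let $G$ be a multigraph on $v$ vertices with positive edge weights. An \emph{allocation} divides the weight of each edge between its two endpoints, and the \emph{load} of a vertex is the total that it receives. The possible load vectors form a convex polytope, whose point of smallest Euclidean norm is the vector $\lambda$ of \emph{balanced loads}. We define the \emph{load curve} $\Lambda_G$ on $[0,1]$ by
\[
\Lambda_G(j/v)=\frac1v\,(\text{sum of the $j$ largest balanced loads}),\qquad j=0,\dots,v,
\]
with linear interpolation.

Let $\nu$ be a finite measure on $(0,1]$. A sequence of random multigraphs $G_v$ on $v\to\infty$ vertices is \emph{of type $\nu$} if $G_v$ is a union of independent Erd\H{o}s--R\'enyi graphs with edge probabilities $c_m/v$ and edge weights $\gamma_m\in(0,1]$, where $\sum_mc_m\delta_{\gamma_m}\to\nu$ weakly on $[0,1]$.

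\begin{lem}\label{loads}
To each measure $\nu$ on $(0,1]$ with $\int\gamma\,d\nu<\infty$ there corresponds a continuous, concave, nondecreasing function $\Lambda_\nu$ on $[0,1]$ such that the following hold.

(i) If $\nu$ is finite and $G_v$ is of type $\nu$, then $E\sup_x|\Lambda_{G_v}(x)-\Lambda_\nu(x)|\to0$.

(ii) $\Lambda_0=0$. If $\nu\le\nu'$, then $\Lambda_{\nu'}-\Lambda_\nu$ is nondecreasing, with value $0$ at $x=0$ and value $\frac12\int\gamma\,d(\nu'-\nu)$ at $x=1$.
\end{lem}

These properties determine $\Lambda_\nu$. When $\nu$ has a single atom, part (i) follows from \citet{as16}. Our proof for general weights also gives an iteration that computes $\Lambda_\nu$ to any accuracy.

For a community of size $tn$, define
\begin{equation}\label{F}
F_t(x)=\Lambda_{t\nu}(x)+\frac{t\kappa x^2}{2}-x,\qquad 0\le x\le1 .
\end{equation}
This function is a balance of costs and gains, in units of $tn\ell$ nats. Naming the label of a fraction $x$ of the community costs $x$. The unreliable layers return $t\kappa x^2/2$ in log likelihood, whichever nodes are named. The reliable layers return at most $\Lambda_{t\nu}(x)$, and the nodes with the largest loads are the best choice.

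By Lemma \ref{loads}(ii), $F_t(x)$ is jointly continuous in $(t,x)$. Let $x_-(t)$ and $x_+(t)$ be its smallest and largest maximizers in $x$. Let $\mathcal M$ be the set of probability measures on $[1/s,s]$ with mean one, and put
\[
\underline r=\sup_{\mu\in\mathcal M}\int t\{1-x_+(t)\}\,d\mu(t),\qquad
\overline r=\sup_{\mu\in\mathcal M}\int t\{1-x_-(t)\}\,d\mu(t).
\]
For $s=1$ these are simply $1-x_+(1)$ and $1-x_-(1)$.

\subsection{Main results}

The first theorem identifies the limit of the minimax risk.

\begin{thm}\label{limit}
Suppose that the sequence of models has profile $(\kappa,\nu)$.

(i) $\liminf\Rk_N^1\ge\underline r$. This remains true if the estimator also receives a message, depending on $z$ and the data in any way, with values in a fixed set of size $\exp\{o(N\log K)\}$.

(ii) If $\kappa>0$, then $\limsup\Rk_N^1\le\overline r$.

(iii) If $\kappa>0$ and $F_{1/s}$ has a unique maximizer, then $\Rk_N^1\to\underline r=\overline r$. For given $\nu$ and $s$, this covers all but countably many values of $\kappa$.
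\end{thm}

The upper bound is attained by a penalized likelihood estimator that may leave nodes unlabeled, and pays $\log K$ for each node that it labels; see (\ref{T}).

Consistency corresponds to the maximum in (\ref{F}) being at $x=1$. The least $\kappa$ for which $x=1$ maximizes $F_1$ is
\begin{equation}\label{kc}
\kappa_c(\nu)=\sup_{0\le x<1}\frac{2\{1-x-\Lambda_\nu(1)+\Lambda_\nu(x)\}}{1-x^2}.
\end{equation}
The next theorem shows that this gives the threshold on the whole of $\Theta^{ML}$.

\begin{thm}\label{threshold}
We have $1\le\kappa_c(\nu)\le2$ for every $\nu$.

(i) If $B_N\to\infty$, or if there is a profile with $\kappa>s\,\kappa_c(\nu/s)$, then $\Rk_N\to0$.

(ii) If there is a profile with $\kappa<s\,\kappa_c(\nu/s)$, then $\liminf\Rk_N\ge\liminf\Rk_N^1>0$.
\end{thm}

Together with Lemma \ref{profile}, this settles consistency for every sequence of models, apart from those with a subsequence on the boundary. At $\nu=0$ the threshold is $\kappa_c=2$, the first moment constant familiar from \citet{bmnn16} and \citet{hwx17}. Reliable layers lower it, but as long as $B_N$ stays bounded they cannot lower it below one.

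\subsection{Reliable layers of bounded degree}

A layer with $a^{(m)}/K\to d>0$ and $b^{(m)}=O(1)$ has bounded average degree and $\gamma_m\to1$. Finitely many such layers give $\nu=d\delta_1$, where $d$ is now their total within community degree. This case can be solved explicitly. Put $y_0=h_0=0$ and, for $j\ge1$,
\[
\pi_j=\frac{e^{-dj}(dj)^{j-1}}{j!},\qquad y_j=\pi_1+\dots+\pi_j,\qquad
h_j=j\Big(1-\frac{y_{j-1}+y_j}{2}\Big).
\]
Here $\pi_j$ is the limiting fraction of vertices in components of size $j$ of an Erd\H{o}s--R\'enyi graph with mean degree $d$. Let $d_*\approx0.64$ be the positive root of $2-d=2/(2-e^{-d})$.

\begin{thm}\label{explicit}
For every $d>0$,
\[
\kappa_c(d\delta_1)=\max\Big\{2-d,\ \frac2{2-e^{-d}}\Big\}.
\]
Suppose further that $s=1$ and that the profile is $(\kappa,d\delta_1)$ with $\kappa>0$.

(i) If $d<d_*$, then $\Rk_N^1\to1$ for $\kappa<2-d$, and $\Rk_N^1\to0$ for $\kappa>2-d$.

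(ii) If $d\ge1$, then $h_j$ increases strictly to infinity, and
\[
\Rk_N^1\to y_j\qquad\text{whenever}\quad h_j<1/\kappa<h_{j+1},\quad j=0,1,2,\dots
\]
\end{thm}

For small $d$ the two kinds of information are exchanged at par, and the transition is from nothing to everything. Beyond $d_*$ the bottleneck is the set of nodes with no reliable edge inside their community. For $d\ge1$ the limiting risk is a staircase with infinitely many steps, one for each component size.

\section{Additive criteria and baseline procedures}

We first record how far the sufficient condition of \citet{pc15} can be weakened, as a condition for consistency, while keeping its form.

\begin{cor}\label{renyi}
If $\liminf N\sum_mI^{(m)}/(K\log K)>2s$, then $\Rk_N\to0$. The constant $2s$ cannot be reduced.
\end{cor}

Below this level the sum no longer decides the outcome. To see this, take $s=1$ and $K=n=\sqrt N$, and consider two types of layer:
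\[
\mathsf S_d:\ a=dK,\ \ b=d;\qquad\qquad \mathsf D_\kappa:\ a=e\kappa K\log K,\ \ b=\kappa K\log K .
\]
The first is sparse and reliable, with profile $(0,d\delta_1)$. The second is dense and unreliable, with profile $(\kappa,0)$. Profiles add when layers are combined.

\begin{cor}\label{example}
(i) In the two-layer network $(\mathsf S_1,\mathsf D_{3/2})$ the sparse layer carries a fraction $O(1/\log K)$ of $\sum_mI^{(m)}$, and $\Rk_N\to0$. Yet the worst case risk over $\Theta_1^{ML}$ tends to one for every estimator that uses only one of the layers. It also tends to one for every estimator that uses only $A^{(1)}+A^{(2)}$ and the number of edges in each layer.

(ii) Consistent estimation is possible in the three-layer network $(\mathsf S_2,\mathsf D_{3/5},\mathsf D_{3/5})$. The minimax risk is bounded away from zero in both $(\mathsf S_2,\mathsf S_2,\mathsf S_2)$ and $(\mathsf D_{3/5},\mathsf D_{3/5},\mathsf D_{3/5})$.
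\end{cor}

Part (i) covers the aggregation baselines of \citet{pc15}. It also covers their restricted maximum likelihood estimator, which fits $\mathrm{logit}\,P_{ij}^{(m)}$ as the sum of a block effect and a layer effect. The likelihood of that model depends on the data only through the summed graph and the layer totals. (The example lies outside the hypotheses of their consistency theorem for this estimator.)

Part (ii) rules out every additive criterion. Let $J_N(a,b)$ be any real function. The value of $\sum_mJ_N(a^{(m)},b^{(m)})$ for the first network is a convex combination of its values for the other two. Choosing for each $N$ whichever of those two has the larger value gives a sequence of networks that scores at least as high as the first, and in which consistency is impossible.

\section{Discussion}

With a fixed number of communities, the worth of a layer can be summarized by its R\'enyi divergence. With many communities this summary gives the error exponent when the signal is strong, but it does not locate the threshold for consistency. Near the threshold, a reliable edge is worth a constant fraction of a label, although it adds very little to the R\'enyi divergence. Such edges are spread unevenly over the nodes, and the load curve measures how evenly their information can be shared.

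Several questions are not settled here. A nonzero limiting risk is identified only in the homogeneous model; on $\Theta^{ML}$ we have the lower bound and the sharp threshold. For $\kappa=0$ we prove only the lower bound, and we do not treat the jump points or the speed at which the risk vanishes. Like the minimax estimator of \citet{pc15}, ours uses the values of $a^{(m)}$ and $b^{(m)}$ and an exhaustive search, so the results say nothing about efficient algorithms.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}APPENDIX\end{center}

\section*{Proofs of preliminary results}

\subsection*{Proof of Lemma \ref{profile}}

For $u\in\{0,1\}$ let $X_m(u)$ be the log likelihood ratio of $\mathrm{Bern}(p_m)$ to $\mathrm{Bern}(\bar q_m)$:
\[
X_m(1)=\gamma_m\ell,\qquad X_m(0)=\log\frac{1-p_m}{1-\bar q_m}\in[-\infty,0).
\]
Under $\mathrm{Bern}(p_m)$ we have $EX_m=D_m$ and $Ee^{-X_m}\le1$. For $h\ge0$ and $x\le h$ we have $x-1+e^{-x}\ge x^2/(2+h)$. For $x\le0$ this follows from Taylor's formula, and for $x\ge0$ from $(2+x)e^{-x}\ge2-x$. Hence
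\begin{equation}\label{var}
EX_m^2\le(2+\gamma_m\ell)D_m .
\end{equation}
If $\gamma_m>\zeta$ and $\zeta\ell\ge2$, this gives $D_m\ge p_m\gamma_m\ell/2$. Therefore $\sum_{\gamma_m>\zeta}d_m\le2B_N/\zeta$, and the first assertion follows from Helly's selection theorem.

Next, $0\le p_m\gamma_m\ell-D_m\le-(1-p_m)\log(1-p_m)\le p_m$. So if there is a profile,
\[
\frac n\ell\sum_{\gamma_m>\zeta}D_m=\sum_{\gamma_m>\zeta}d_m\gamma_m+O(1/\ell)\ \longrightarrow\ \int_{(\zeta,1]}\gamma\,d\nu .
\]
Subtracting from $B_N$ gives the stated limit. That limit is nonnegative, and letting $\zeta\downarrow0$ gives $\kappa\ge0$. \qed

\subsection*{Proof of Lemma \ref{loads}}

We begin with two standard facts about a finite weighted multigraph. In an allocation that attains $\lambda$, no edge gives anything to an endpoint whose load is strictly larger than that of the other endpoint. Otherwise a small transfer would reduce the norm. Write $w(S)$ for the total weight of the edges inside $S$, and call the sets $\{i:\lambda_i>u\}$, $u\in\mathbb R$, \emph{level sets}.

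\medskip\noindent
(L1) \emph{We have $w(S)\le v\Lambda_G(|S|/v)$ for every $S$, with equality for level sets. The function $\Lambda_G$ is linear between the relative sizes of consecutive level sets.}

Indeed $w(S)\le\sum_{i\in S}\lambda_i$, and a level set receives nothing from the edges that leave it.

\medskip\noindent
(L2) \emph{If $G'$ arises from $G$ by adding edges or raising weights, then $\lambda'\ge\lambda$ coordinatewise. Hence $\Lambda_{G'}-\Lambda_G$ is nondecreasing, from $0$ to the added weight divided by $v$.}

Let $U=\{i:\lambda_i'<\lambda_i\}$. Suppose that an edge of $G$ between $i\in U$ and $j\notin U$ gives something to $i$. Then $\lambda_i'<\lambda_i\le\lambda_j\le\lambda_j'$, so in $G'$ it gives everything to $i$. Thus $\sum_U\lambda_i'\ge\sum_U\lambda_i$, and $U$ is empty.

\medskip
We now approximate $\lambda$ by a local rule, using the Frank--Wolfe iteration as in \citet{dcs17}. Let $\lambda^{(0)}$ be the load vector when every edge is divided equally. Given $\lambda^{(j)}$, let $\tilde\lambda^{(j)}$ be the load vector when each edge goes to its endpoint with the smaller value of $\lambda^{(j)}$, ties being divided equally. Put $\lambda^{(j+1)}=(1-\alpha_j)\lambda^{(j)}+\alpha_j\tilde\lambda^{(j)}$, where $\alpha_j=2/(j+2)$.

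Suppose that the weights are at most one, and let $\Gamma$ be the sum of the squared degrees. Any two load vectors are at squared distance at most $\Gamma$. Let $g_j=\|\lambda^{(j)}\|^2-\|\lambda\|^2$. Since $\tilde\lambda^{(j)}$ minimizes $\langle\lambda^{(j)},\cdot\rangle$ over load vectors,
\[
2\langle\lambda^{(j)},\tilde\lambda^{(j)}-\lambda^{(j)}\rangle\le2\langle\lambda^{(j)},\lambda-\lambda^{(j)}\rangle\le-g_j .
\]
Thus $g_{j+1}\le(1-\alpha_j)g_j+\alpha_j^2\Gamma$, and by induction $g_j\le4\Gamma/(j+2)$ for $j\ge1$. Also $\|\lambda^{(j)}-\lambda\|^2\le g_j$, because $\lambda$ is the point of smallest norm in a convex set. If $\Lambda_G^{(j)}$ is the curve formed from $\lambda^{(j)}$ in place of $\lambda$, then
\begin{equation}\label{FW}
\sup_x|\Lambda_G^{(j)}(x)-\Lambda_G(x)|\le\frac1v\sum_i|\lambda_i^{(j)}-\lambda_i|\le\Big\{\frac{4\Gamma}{v(j+2)}\Big\}^{1/2}.
\end{equation}

Let $G_v$ be of type $\nu$, so that $E\Gamma=O(v)$. Suppose first that its weights lie in a fixed finite set. The frequencies of the weighted neighborhoods of any fixed radius converge in probability to those of the Poisson Galton--Watson tree with edge intensity $\nu$. This is the usual local convergence of sparse random graphs. Since $\lambda_i^{(j)}$ depends only on the neighborhood of $i$ of radius $j+1$, the empirical law of $\lambda^{(j)}$ converges in probability to a law that depends only on $\nu$ and $j$. Loads are bounded by degrees, which are uniformly integrable. Hence $\Lambda^{(j)}_{G_v}$ converges to a deterministic curve, uniformly and in mean. By (\ref{FW}) these curves form a Cauchy sequence in $j$, and their limit $\Lambda_\nu$ satisfies (i).

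For general weights, round each weight up to a finite grid of mesh at most $h$ whose interior points are not atoms of $\nu$. By (L2) this changes $\Lambda_{G_v}$ by $O(h)$ in mean. Letting $h\to0$ proves (i).

For finite measures, (ii) follows from (L2) by adding an independent graph of type $\nu'-\nu$. For infinite $\nu$, define $\Lambda_\nu$ as the limit of the curves of the restrictions of $\nu$ to $(\zeta,1]$ as $\zeta\downarrow0$. The limit is uniform by (ii), and all the stated properties pass to it. \qed

\section*{Proofs of main results}

\subsection*{A bound on the likelihood of partial assignments}

Define the score of a pair by $W_{ij}=\sum_mX_m(A_{ij}^{(m)})$. It is increasing in each edge variable. Since $q_m\le\bar q_m$,
\begin{equation}\label{null}
Ee^{W_{ij}}\le1\qquad\text{when }z_i\ne z_j .
\end{equation}
When $B_N\to\infty$ we use the following convention: multiply every $W_{ij}$ by $c_N=3s/B_N$, and set $(\kappa,\nu)=(3s,0)$ and $B=3s$. Then (\ref{null}) still holds for large $N$, by Jensen's inequality.

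A \emph{partial assignment} is a vector $\sigma\in\{0,1,\dots,K\}^N$, where $0$ means unlabeled. Let $|\sigma|$ be the number of labeled nodes, and say that $\sigma$ \emph{joins} $i$ and $j$ if $\sigma_i=\sigma_j\neq0$. For $\eta\ge0$ define
\begin{equation}\label{T}
T_\eta(\sigma)=\sum_{i<j\text{ joined by }\sigma}\Big(W_{ij}-\frac{\eta\ell}{n}\Big)-\ell|\sigma|,
\qquad F_t^\eta(x)=F_t(x)-\frac{t\eta x^2}2 .
\end{equation}

Fix the true assignment $z$ and a number $\rho>0$, and write $t_k=N_k/n$. The \emph{pieces} of $\sigma$ are the nonempty sets $V_k\cap\sigma^{-1}(l)$ with $l\neq0$. A piece is \emph{large} if it has more than $\rho n$ nodes, and \emph{small} otherwise. Let $S_k(\sigma)$ be the union of the large pieces in $V_k$, and let $x_k(\sigma)=|S_k(\sigma)|/N_k$. Let $\spl_k(\sigma)$ count the pairs in $S_k(\sigma)$ that $\sigma$ does not join, and put $\spl=\sum_k\spl_k$. Finally let $\crs(\sigma)$ count the pairs from different communities that $\sigma$ joins.

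The next lemma is the source of both the upper and the lower bound.

\begin{lem}\label{key}
Suppose that there is a profile or that $B_N\to\infty$. There are positive sequences $\epsilon=\epsilon_N\to0$ and $\rho=\rho_N\to0$ such that, under every element of $\Theta_1^{ML}$, the following hold with probability at least $1-\epsilon$.

(i) For all $\eta\in[0,\kappa]$,
\[
\max_\sigma T_\eta(\sigma)\ge\ell\sum_kN_k\max F_{t_k}^\eta-\epsilon N\ell,\qquad
T_\eta(z)\ge\ell\sum_kN_kF_{t_k}^\eta(1)-\epsilon N\ell .
\]

(ii) Summing over all partial assignments,
\[
\sum_\sigma\exp\Big\{T_0(\sigma)-\ell\sum_kN_kF_{t_k}(x_k(\sigma))+\frac{\kappa\ell}n\spl(\sigma)\Big\}\le e^{\epsilon N\ell}.
\]
\end{lem}

\begin{proof}
By a diagonal argument it is enough to fix $\epsilon\in(0,1)$ and find $\rho\in(0,\epsilon]$ for which the statement holds for all large $N$, uniformly in $z$.

\emph{Step 1: separating the layers.} Let $\zeta\in(0,1)$ be a point that is not an atom of $\nu$, and put $\omega=\int_{(0,\zeta]}\gamma\,d\nu$. Let $G_k$ be the multigraph on $V_k$ formed by the layers with $\gamma_m>\zeta$, an edge of layer $m$ having weight $\gamma_m$. When $B_N\to\infty$, let $G_k$ be empty. For $i,j\in V_k$ let $w_{ij}$ be the total weight between them, and write
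\[
W_{ij}/\ell=w_{ij}+Y_{ij}.
\]
These $Y_{ij}$ are independent and identically distributed. We claim that
\begin{equation}\label{Y}
\kappa_N:=nEY_{ij}\to\kappa+\omega,\qquad n\Var(Y_{ij})\le\zeta B+o(1).
\end{equation}
If there is a profile, then $\kappa_N=B_N-\sum_{\gamma_m>\zeta}d_m\gamma_m$, which gives the limit. By (\ref{var}), the layers with $\gamma_m\le\zeta$ contribute at most $(\zeta+2/\ell)B_N$ to $n\Var(Y_{ij})$. Each other layer enters $Y_{ij}$ through $(1-A_{ij}^{(m)})X_m(0)/\ell$. The $p_m$ of these layers sum to $O(1/n)$, so they contribute $O(\ell^{-2})$. If $B_N\to\infty$, then $\kappa_N=3s$, and (\ref{var}) gives $n\Var(Y_{ij})\le3sc_N(1+2/\ell)\to0$. This proves (\ref{Y}).

Let $\tilde Y_{ij}=Y_{ij}-EY_{ij}$. Let $\Xi_k$ be the maximum, over partial assignments $\tau$ of $V_k$, of the absolute value of the sum of $\tilde Y_{ij}$ over the pairs joined by $\tau$. We bound it by a cut norm, in the spirit of \citet{gv16}. If $\xi_1,\dots,\xi_K$ are independent random signs and $\xi_0=0$, then $E\xi_{\tau_i}\xi_{\tau_j}$ is the indicator that $\tau$ joins $i$ and $j$. Therefore
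\[
\Xi_k\le\max_{u,u'\in\{\pm1\}^{V_k}}\sum_{i<j}\tilde Y_{ij}u_iu_j'.
\]
Symmetrization and the sub-Gaussian maximal inequality over these $4^{N_k}$ choices give
\[
E\Xi_k\le2(2N_k\log4)^{1/2}\Big\{\frac{N_k^2}2\Var(Y_{ij})\Big\}^{1/2}\le3N_k^{3/2}\Var(Y_{ij})^{1/2}.
\]
Put
\[
\Delta_k=N_k\sup_x|\Lambda_{G_k}(x)-\Lambda_{t_k\nu}(x)|+\Xi_k+|\kappa_N-\kappa|\frac{N_k^2}{2n}.
\]
Along any sequence of communities with $t_k\to t$, the graph $G_k$ is of type $t\nu$ restricted to $(\zeta,1]$. Lemma \ref{loads}, (\ref{Y}) and the compactness of $[1/s,s]$ therefore give
\[
\limsup_N\ \max_{z,k}E\Delta_k/n\le s^2\omega+3s^{3/2}(\zeta B)^{1/2}.
\]
Choose $\zeta$ so that the right side is less than $\epsilon^2/16$. For large $N$, Markov's inequality shows that $\sum_k\Delta_k\le\epsilon N/4$ with probability at least $1-\epsilon/4$.

\emph{Step 2: proof of (i).} Give a level set $S$ of $G_k$ the label $k$, and leave the rest of $V_k$ unlabeled. With $x=|S|/N_k$, fact (L1) shows that the contribution of $V_k$ to $T_\eta/\ell$ is at least
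\[
N_k\Big\{\Lambda_{G_k}(x)+\frac{t_k(\kappa-\eta)x^2}2-x\Big\}-\Xi_k-|\kappa_N-\kappa|\frac{N_k^2}{2n}-\frac{\kappa s}2 .
\]
The expression in braces is convex between the relative sizes of consecutive level sets. Its maximum over $[0,1]$ is therefore attained at a level set. That set contributes at least $N_k\max F^\eta_{t_k}-\Delta_k-\kappa s/2$. The level set $V_k$ contributes at least $N_kF_{t_k}^\eta(1)-\Delta_k-\kappa s/2$. Summing over $k$ and using $K=o(N)$ proves (i).

\emph{Step 3: small subgraphs are nearly forests.} The \emph{excess} of a multigraph is its number of edges, minus its number of vertices, plus its number of components. Let $\chi_k$ be the largest excess of a subgraph of $G_k$ all of whose components have at most $\rho n$ vertices. Let $E_k$ be the number of edges of $G_k$, and let $D>0$ be a constant that bounds $\sum d_m$ over the layers in $G_k$.

A given set of $v$ vertices spans at least $j\ge v$ edges with probability at most $(Dv^2/2n)^j/j!\le(eDv/2n)^j$. There are at most $(esn/v)^v$ such sets. Fix $\theta>0$ with $2s\theta<\epsilon^2/16$. For small $\rho$, the probability that some set of $v\le\rho n$ vertices spans at least $(1+\theta)v$ edges is at most
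\[
\sum_{1\le v\le\rho n}\Big\{e^2sD\Big(\frac{eDv}{2n}\Big)^\theta\Big\}^v .
\]
Choose $\rho\le\epsilon$ so small that $eD\rho\le2$, that $\kappa\rho\le\epsilon/2$, and that the expression in braces is at most $1/2$. The sum then tends to zero by dominated convergence. Taking $j=v$ shows also that the expected number of sets of $v<1/\theta$ vertices spanning at least $v$ edges is $O(1)$.

Outside the event just bounded, a connected subgraph on $v\le\rho n$ vertices has excess less than $\theta v+1$. This is at most $2\theta v$ if $v\ge1/\theta$. If $v<1/\theta$, the excess is at most one, and it is zero unless the vertex set spans at least $v$ edges. On the exceptional event we use $\chi_k\le E_k$, $E(E_k^2)=O(n^2)$ and the Cauchy--Schwarz inequality. Altogether $E\chi_k\le(2s\theta+o(1))n$. Hence $\sum_k\chi_k\le\epsilon N/4$ with probability at least $1-\epsilon/4$.

\emph{Step 4: proof of (ii).} Condition on all within community edges. By (\ref{null}) and Markov's inequality, with probability at least $1-e^{-N}$ the sum in (ii) is at most $e^N\prod_kZ_k$. Here $Z_k=\sum_\tau e^{\ell H_k(\tau)}$, the sum runs over partial assignments of $V_k$, and
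\[
H_k(\tau)=\sum_{i<j\text{ joined by }\tau}(w_{ij}+Y_{ij})-|\tau|-N_kF_{t_k}(x_k(\tau))+\frac\kappa n\spl_k(\tau).
\]
Write $S=S_k(\tau)$. Let $J$ be the subgraph of $G_k$ whose vertices are the nodes of the small pieces, and whose edges are those lying within a small piece. It has $|\tau|-|S|$ vertices. Let $c(J)$ be its number of components. Since weights are at most one, (L1) and the definition of $\chi_k$ give
\[
\sum_{\text{joined}}w_{ij}\le N_k\Lambda_{G_k}(x_k(\tau))+|\tau|-|S|-c(J)+\chi_k .
\]
The number of joined pairs is at most $|S|^2/2-\spl_k(\tau)+\rho nN_k/2$, and also at most $N_k^2/2$. Hence
\[
\sum_{\text{joined}}Y_{ij}\le\frac{\kappa|S|^2}{2n}-\frac\kappa n\spl_k(\tau)+\frac{\kappa\rho N_k}2+|\kappa_N-\kappa|\frac{N_k^2}{2n}+\Xi_k .
\]
Adding these bounds and using the definition of $F_{t_k}$, we obtain
\[
H_k(\tau)\le-c(J)+\Delta_k+\chi_k+\kappa\rho N_k/2 .
\]

We now count as in the random cluster expansion of \citet{fk72}. Group the assignments $\tau$ by their set of labeled nodes, their family of large pieces, and the edge set of $J$. There are at most $s/\rho$ large pieces, so there are at most $(2+s/\rho)^{N_k}2^{E_k}$ groups. Since $\tau$ is constant on each large piece and on each component of $J$, a group has at most $K^{s/\rho+c(J)}$ members. The factor $K^{c(J)}$ cancels $e^{-\ell c(J)}$, and therefore
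\[
\log Z_k\le\ell\Big(\Delta_k+\chi_k+\frac{\kappa\rho N_k}2+\frac s\rho\Big)+N_k\log\Big(2+\frac s\rho\Big)+E_k .
\]
We have $K=o(N)$ and $\sum_kE_k=O_P(N)$. On the events of Steps 1 and 3 it follows that $N+\sum_k\log Z_k\le3\epsilon N\ell/4+o_P(N\ell)$. This proves (ii).
\end{proof}

We also need to pass from approximate maximizers to exact ones.

\begin{lem}\label{stable}
Suppose that the empirical law of $t_1,\dots,t_K$ converges to $\mu$, and that numbers $x_k\in[0,1]$ satisfy $\sum_kN_k\{\max F_{t_k}-F_{t_k}(x_k)\}=o(N)$. Then every limit point of $N^{-1}\sum_kN_kx_k$ lies between $\int tx_-(t)\,d\mu$ and $\int tx_+(t)\,d\mu$.
\end{lem}

\begin{proof}
Pass to a subsequence along which the empirical law of the pairs $(t_k,x_k)$ converges. The function $t\{\max F_t-F_t(x)\}$ is continuous and nonnegative, and it has integral zero under the limit law. So $x_-(t)\le x\le x_+(t)$ almost surely. Finally, $N^{-1}\sum_kN_kx_k=K^{-1}\sum_kt_kx_k$ converges to the integral of $tx$.
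\end{proof}

\subsection*{Proof of Theorem \ref{limit}}

\subsubsection*{Lower bound}

Fix $\mu\in\mathcal M$. Choose community sizes in $[n/s,sn]$ that sum to $N$ and for which the empirical law of the $t_k$ tends to $\mu$. They can be found by rounding $n$ times the quantiles of $\mu$ and then adjusting the total by $o(N)$. Let $z$ be uniform over the assignments with these sizes, whose number is $N!/\prod_kN_k!\ge(K/es)^N$. We bound the Bayes risk, for which it is enough to consider non-randomized estimators.

Let $Q$ be the law under which all the $A_{ij}^{(m)}$ are independent $\mathrm{Bern}(\bar q_m)$. The likelihood ratio of $\mathrm{Bern}(q_m)$ to $\mathrm{Bern}(\bar q_m)$ equals one unless $\gamma_m=1$, and in that case it is at most $(1-p_m/K)^{-1}\le e^{2p_m/K}$. Its product over all layers and all between community pairs is thus at most $\exp(N\sum_{\gamma_m=1}d_m)$. Consequently, for a constant $C$, the joint mass function satisfies
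\begin{equation}\label{joint}
P(z,A)\le e^{CN}e^{T_0(z)}Q(A).
\end{equation}
Let $Z=\sum_\sigma e^{T_0(\sigma)}$, summed over all partial assignments. Since $E_Qe^{W_{ij}}=1$, we have $E_QZ=\sum_\sigma K^{-|\sigma|}=2^N$.

Given $A$, form the list of all pairs $(R,z')$, where $R$ is a set of nodes and $z'$ is a relabeling of the output of the estimator under some value of the message. The length of this list is at most a deterministic number $L_N=2^NK!\,e^{o(N\ell)}=e^{o(N\ell)}$. Let $Z_{R,z'}$ be the sum of $e^{T_0(\sigma)}$ over the complete assignments $\sigma$ that agree with $z'$ on $R$. Call the pair \emph{light} if $Z_{R,z'}\le e^{-\alpha N\ell}Z$. Summing (\ref{joint}) gives
\[
P\{z\text{ agrees with }z'\text{ on }R\text{ for some light pair in the list}\}\le e^{CN}L_Ne^{-\alpha N\ell}2^N .
\]
This tends to zero if $\alpha=\alpha_N\to0$ slowly enough.

Now let $R$ be the set of nodes that the estimator classifies correctly under the best relabeling. With probability tending to one, the corresponding pair is not light and the conclusions of Lemma \ref{key} hold. Part (i) of that lemma then gives
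\[
\sum_{\sigma=z\text{ on }R}e^{T_0(\sigma)}\ge\exp\Big\{\ell\sum_kN_k\max F_{t_k}-(\alpha+\epsilon)N\ell\Big\}.
\]
By part (ii), some $\sigma$ that agrees with $z$ on $R$ must satisfy
\[
\sum_kN_k\{\max F_{t_k}-F_{t_k}(x_k(\sigma))\}\le(\alpha+2\epsilon)N .
\]
The set $R\cap V_k$ lies in a single piece of $\sigma$, so $|R\cap V_k|\le N_kx_k(\sigma)+\rho n$. Lemma \ref{stable} now gives $|R|/N\le\int tx_+(t)\,d\mu+o(1)$. Since $\mu$ has mean one, the Bayes risk is at least $\int t\{1-x_+(t)\}\,d\mu-o(1)$. Taking the supremum over $\mu$ proves (i).

\subsubsection*{Upper bound}

Take $\eta=\sqrt{\epsilon_N}$, so that $\eta\le\kappa/2$ for large $N$. Let $\hat\sigma$ maximize $T_\eta$, and let $\hat z$ be any complete assignment that extends $\hat\sigma$. For each $N$ take the worst $z$. Passing to a subsequence, we may assume that the empirical law of the $t_k$ tends to some $\mu\in\mathcal M$. We work on the event of Lemma \ref{key}, and consider any $\sigma$ such that
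\begin{equation}\label{good}
T_\eta(\sigma)\ge\ell\sum_kN_k\max F_{t_k}^\eta-\epsilon N\ell .
\end{equation}
By Lemma \ref{key}(i), $\hat\sigma$ is one such assignment. We show that (\ref{good}) implies
\begin{equation}\label{goal}
r(z,z')\le\int t\{1-x_-(t)\}\,d\mu+o(1)\qquad\text{for every complete extension $z'$ of $\sigma$.}
\end{equation}

The number of pairs joined by $\sigma$ is at least $\sum_k|S_k|^2/2-N/2-\spl+\crs$. Keeping one term of the sum in Lemma \ref{key}(ii), we get
\[
\frac{T_\eta(\sigma)}\ell\le\sum_kN_kF_{t_k}^\eta(x_k)-\frac{\kappa-\eta}n\spl-\frac\eta n\crs+\epsilon N+\frac{\eta N}{2n}.
\]
Together with (\ref{good}) and $\kappa-\eta\ge\eta$, this gives
\[
\sum_kN_k\{\max F_{t_k}^\eta-F_{t_k}^\eta(x_k)\}+\frac\eta n(\spl+\crs)\le2\epsilon N+\frac{\eta N}{2n}.
\]
Hence $\spl+\crs=o(Nn)$. Since $|F_t^\eta-F_t|\le s\eta$, Lemma \ref{stable} also applies, and $\sum_k|S_k|\ge N\int tx_-(t)\,d\mu-o(N)$.

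For nonempty $S_k$, let $C_k$ be a largest piece in it. Then $\spl_k\ge|S_k|(|S_k|-|C_k|)/2\ge(|S_k|-|C_k|)^2/2$. By the Cauchy--Schwarz inequality,
\[
\sum_k(|S_k|-|C_k|)\le(2K\,\spl)^{1/2}=o(N).
\]
Among the $C_k$ that carry a given label, keep a largest one and discard the others. A discarded $C_k$ forms at least $|C_k|^2$ joined pairs with the kept piece of the same label. The discarded pieces therefore contain at most $(K\,\crs)^{1/2}=o(N)$ nodes in all. The kept pieces lie in distinct communities and have distinct labels, so one permutation of the labels classifies all their nodes correctly. This proves (\ref{goal}), and hence (ii).

\subsubsection*{Matching the bounds}

Let $\kappa>0$ and $t<t'$. By Lemma \ref{loads}(ii), $F_{t'}-F_t$ is strictly increasing. If $x$ maximizes $F_t$ and $x'<x$, then $F_{t'}(x)-F_{t'}(x')>F_t(x)-F_t(x')\ge0$. Therefore
\begin{equation}\label{mono}
x_+(t)\le x_-(t').
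\end{equation}
The same argument applies when $\kappa$ is increased with $t$ fixed. The open intervals $(x_-(1/s),x_+(1/s))$ are thus disjoint for different $\kappa$, and only countably many of them are nonempty.

Suppose that $x_-(1/s)=x_+(1/s)$. For $s=1$ this says that $\underline r=\overline r$. For $s>1$, take $\mu\in\mathcal M$ and a small $h>0$. Move each point $t$ to $\max(t-h,1/s)$, and restore the mean by mixing with a mass $O(h)$ at $s$. By (\ref{mono}), the resulting $\mu'\in\mathcal M$ satisfies $\int t(1-x_+)\,d\mu'\ge\int t(1-x_-)\,d\mu-O(h)$. Hence $\underline r\ge\overline r$, which proves (iii). \qed

\subsection*{Proof of Theorem \ref{threshold}}

Since $\Lambda_\nu$ is nondecreasing, $\kappa_c\le2$. For the lower bound, let $y=e^{-\nu(\zeta,1]}$ and $\omega=\int_{(0,\zeta]}\gamma\,d\nu$. For finite $\nu$, build a graph of type $\nu$ from independent graphs for the restrictions of $\nu$ to $(\zeta,1]$ and to $(0,\zeta]$. The vertices isolated in the first graph number $(y+o_P(1))v$, and their total weighted degree is $(y\omega+o_P(1))v$. So $\Lambda_\nu(1)-\Lambda_\nu(1-y)\le y\omega$, and this extends to all $\nu$ by taking limits. Putting $x=1-y$ in (\ref{kc}) gives $\kappa_c\ge1-\omega$ once $\omega<1$. Letting $\zeta\downarrow0$ gives $\kappa_c\ge1$.

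In case (ii), $x=1$ does not maximize $F_{1/s}$, so $x_+(1/s)<1$. Some $\mu\in\mathcal M$ has an atom at $1/s$. Hence $\underline r>0$, and Theorem \ref{limit}(i) applies.

In case (i) we have $\kappa>s\kappa_c(\nu/s)$. This includes $B_N\to\infty$, where by our convention $(\kappa,\nu)=(3s,0)$. For $\eta=0$ and for all small $\eta>0$, the unique maximizer of $F_{1/s}^\eta$ is $x=1$. By the argument for (\ref{mono}), the same is true of $F_t^\eta$ for every $t\ge1/s$.

Take any element of $\Theta^{ML}$. Couple its data $A$ with homogeneous data $A^0$ for the same $z$, so that $A\ge A^0$ within communities and $A\le A^0$ between them. The difference $T_\eta(\sigma)-T_\eta(z)$ is nonincreasing in the within community edges and nondecreasing in the between community edges. The maximizer $\hat\sigma$ computed from $A$ therefore satisfies $T_\eta(\hat\sigma)\ge T_\eta(z)$ for the data $A^0$ as well. By the second inequality of Lemma \ref{key}(i), it satisfies (\ref{good}) for $A^0$ with probability tending to one. Now (\ref{goal}), with $x_-\equiv1$, gives $r(z,\hat z)=o(1)$ on that event, uniformly over $\Theta^{ML}$. \qed

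\subsection*{Proof of Theorem \ref{explicit}}

Consider graphs with unit weights. In a tree on $j$ vertices, every nonempty set $S$ spans at most $|S|-1\le|S|(1-1/j)$ edges. By (L1) the largest load is at most the average load $1-1/j$, so all the loads equal $1-1/j$. By (L2), the loads in any connected graph on $j$ vertices are at least $1-1/j$. In an Erd\H{o}s--R\'enyi graph with mean degree $d$, the fraction of vertices in tree components of size $j$ tends to $\pi_j$, and the fraction in other components of that size tends to zero. Moreover $y_\infty=\sum_j\pi_j$ equals one when $d\le1$ \citep{er60}.

It follows that $y\mapsto\Lambda_\nu(1)-\Lambda_\nu(1-y)$ has slope $1-1/j$ on $[y_{j-1},y_j]$, and slope at least one beyond $y_\infty$. Put
\begin{equation}\label{Psi}
\Psi(y)=F_1(1-y)-F_1(1)=y-\{\Lambda_\nu(1)-\Lambda_\nu(1-y)\}-\kappa(y-y^2/2).
\end{equation}
For $\kappa>0$ this function is strictly convex on each $[y_{j-1},y_j]$ and strictly decreasing beyond $y_\infty$. Its maximizers are therefore among the points $y_j$, $0\le j\le\infty$. Moreover $\Psi(0)=0$ and
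\begin{equation}\label{incr}
\Psi(y_j)-\Psi(y_{j-1})=\frac{\pi_j}j(1-\kappa h_j).
\end{equation}

\emph{The shape of $h$.} For $j\ge1$ let $\beta_j=(\pi_j+\pi_{j+1})/2$ and $c_j=j(j+1)\beta_j$. Direct calculation gives
\begin{equation}\label{diff}
h_{j+1}-h_j=1-\frac{y_j+y_{j+1}}2-j\beta_j,\qquad
h_{j+2}-2h_{j+1}+h_j=\frac{c_j-c_{j+1}}{j+1}.
\end{equation}
With $\vartheta=de^{-d}$ and $g(x)=(1+1/x)^{x-1}$ we have $\pi_{j+1}=\vartheta g(j)\pi_j$. Hence
\[
\frac{c_{j+1}}{c_j}=\vartheta\cdot\Big[\Big(1+\frac2j\Big)g(j)\Big]\cdot\Big[\frac{1+\vartheta g(j+1)}{1+\vartheta g(j)}\Big].
\]
Both brackets are nonincreasing in $j$. The first equals $3$, $3$ and $80/27$ at $j=1,2,3$. On $[3,\infty)$ its logarithm is bounded and has second derivative
\[
\frac{x^2-x-4}{x(x+1)^2(x+2)^2}>0,
\]
so it is nonincreasing there. For the second bracket, note that on $[1,\infty)$
\[
0<(\log g)'\le\frac2{x(x+1)},\qquad(\log g)''=-\frac{3x+1}{x^2(x+1)^2}.
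\]
Thus $g$ is concave, and $1+\vartheta g$ is log-concave.

So $c_{j+1}/c_j$ is nonincreasing, with limit $e\vartheta$. We distinguish three cases.

If $d=1$, then $e\vartheta=1$, and (\ref{diff}) shows that $(h_j)_{j\ge1}$ is concave. It is unbounded above because $\pi_j\asymp j^{-3/2}$, so it increases strictly to infinity.

If $d>1$, every $\pi_j$ is smaller than it is at $d=1$. The first differences in (\ref{diff}) are then larger, and again $h_j$ increases strictly to infinity.

If $d<1$, then $e\vartheta<1$ and $h_j\to0$. The first differences are nonincreasing up to some index, and after it they increase to zero. Hence $(h_j)_{j\ge1}$ is unimodal.

\emph{The threshold.} The value $\kappa_c$ is the least $\kappa$ for which $\Psi\le0$. The conditions $\Psi(1)\le0$ and $\Psi(y_1)\le0$ read $\kappa\ge2-d$ and $\kappa\ge1/h_1=2/(2-e^{-d})$. Suppose conversely that both hold. If $d\ge1$, all the increments (\ref{incr}) are nonpositive. If $d<1$, the set $\{j\ge1:\kappa h_j\ge1\}$ is an initial segment, so $\Psi(y_j)$ first falls and then rises to $\Psi(1)\le0$. In both cases $\Psi\le0$. This proves the formula for $\kappa_c$.

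\emph{The risk.} The function $2-d-2/(2-e^{-d})$ is strictly concave and vanishes at $0$ and $d_*$. So for $d<d_*$ we have $1/h_1<2-d$. For $\kappa$ strictly between these two values, $\Psi(y_j)$ falls and then rises strictly to $\Psi(1)>0$. The unique maximizer of $F_1$ is then $x=0$. The same holds for smaller $\kappa$, because maximizers are monotone in $\kappa$. Theorems \ref{limit} and \ref{threshold} now give (i). If $d\ge1$ and $h_j<1/\kappa<h_{j+1}$, then (\ref{incr}) shows that $y_j$ is the unique maximizer of $\Psi$. Theorem \ref{limit}(iii) gives (ii). \qed

\subsection*{Proof of Corollary \ref{renyi}}

By Lemma \ref{profile} and Theorem \ref{threshold}(i), we may assume that there is a profile. Let $\zeta\in(0,1)$ be a point that is not an atom of $\nu$. Since $I^{(m)}\le-2\log(1-p_m)$, the layers with $\gamma_m>\zeta$ contribute $O(1)$ to $n\sum_mI^{(m)}$. For the other layers $\bar q_m=q_m$, and $I^{(m)}\le D_m$ by Jensen's inequality. Letting $\zeta\downarrow0$ in Lemma \ref{profile} gives $\kappa>2s\ge s\kappa_c(\nu/s)$, so $\Rk_N\to0$.

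For sharpness, take one layer with $p_1=1$ and $q_1=e^{-c\ell/n}$, where $0<c<2s$. Then $I^{(1)}=D_1=c\ell/n$ and $\gamma_1=c/n\to0$. The profile is $(c,0)$, and Theorem \ref{threshold}(ii) applies because $\kappa_c(0)=2$. \qed

\subsection*{Proof of Corollary \ref{example}}

(i) We have $nI^{(1)}=O(1)$ and $nI^{(2)}\asymp\ell$. Since $\kappa_c(\delta_1)=2/(2-e^{-1})<3/2$, Theorem \ref{threshold} gives $\Rk_N\to0$.

The sparse layer alone has profile $(0,\delta_1)$. In this case (\ref{Psi}) is strictly increasing, so $x_+(1)=0$. The dense layer alone has $F_1(x)=3x^2/4-x$, and again $x_+(1)=0$. In both cases Theorem \ref{limit}(i) shows that the risk tends to one.

The sum of the two layers is determined by their union and their intersection. The union is a homogeneous single layer blockmodel with edge probabilities $(1+o(1))p_2$ and $(1+o(1))q_2$, so its profile is $(3/2,0)$. The expected number of edges in the intersection is $O(Nnp_1p_2+N^2q_1q_2)=O(\sqrt N\log N)$. Define a message consisting of the intersection and the two layer totals, and replace it by a blank if the intersection has more than $N^{3/4}$ edges. The blank occurs with probability $o(1)$, and the message takes $\exp\{O(N^{3/4}\log N)\}$ values. Theorem \ref{limit}(i), applied to the union with this message, shows that the risk tends to one.

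(ii) The three profiles are $(6/5,2\delta_1)$, $(0,6\delta_1)$ and $(9/5,0)$. We have $\kappa_c(2\delta_1)=2/(2-e^{-2})<6/5$, $\kappa_c(6\delta_1)\ge1>0$ and $\kappa_c(0)=2>9/5$. The claims follow from Theorem \ref{threshold}. \qed

\end{document}
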